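# Two-Variable Non-Normal Modal Logics: Decidability and the Agglomeration Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-variable first-order logic becomes undecidable when it is combined with a standard normal modal logic. For this reason, modal description logics usually keep modal operators away from roles. We study the same combination under neighbourhood semantics, with counting quantifiers, equality and individual names, and with no restriction on the scope of the modal operators. For each of the 39 systems classified by Dalmonte, Mazzullo, Ozaki and Troquard, we prove that satisfiability on constant domains is undecidable if the system contains the agglomeration principle **C**, and NExpTime-complete otherwise, even under global assumptions. The upper bound holds, on constant and on varying domains, for every class of frames defined by axioms of modal depth at most one that have at most two modal occurrences each. It covers $\mathcal{ALCOIQ}$ with modalised roles and global TBoxes. We also determine which of the 39 systems are decidable on varying domains, where truth sets contain only worlds at which the objects concerned exist.

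## 1 Introduction

*First-order modal logics* describe what agents know, do, or ought to do about the objects of a domain. Very little of this language is needed for undecidability. Kripke [10] showed that monadic predicates suffice. Kontchakov, Kurucz and Zakharyaschev [9] showed that two variables suffice, for **K**, **S4**, **S5** and practically all other standard normal logics, and for many logics a single monadic predicate is then enough [14]. In contrast, classical two-variable logic with counting, $C^2$, is NExpTime-complete [13].

The usual remedy is *monodicity*: a modal operator may only be applied to a formula with at most one free variable [2, 7, 18]. In *description logic* terms, concepts and formulas can be modalised, but roles cannot. The known decidable non-monodic languages impose other restrictions. Examples are $\mathcal{ALC}$ with modalised roles but no global assumptions [17], bundled fragments [12], and two-variable term modal logic [11].

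These results concern relational semantics. *Neighbourhood semantics* [1, 5] separates the principles that relational frames validate together, among them monotonicity (**M**), necessitation (**N**) and agglomeration (**C**). Dalmonte, Mazzullo, Ozaki and Troquard [6] classify 39 systems obtained in this way and combine them with $\mathcal{ALC}$. They give NExpTime upper bounds for all 39 systems on varying domains, and for two of them on constant domains. Their language is monodic. Their open directions include constant domains, nominals, inverse roles, number restrictions, and interactions between modalities.

To see what monodicity leaves out, consider their purchase scenario, where $\mathbb D_c$ reads "the customer brings it about that" and $\mathbb C_s$ reads "the seller can bring it about that". A natural rule says that whenever the customer makes an order request a product, the seller can supply that product for that order:
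$$\forall x\forall y\,\big(\mathbb D_c\,\mathsf{req}(x,y)\to\mathbb C_s\,\mathsf{supply}(x,y)\big).$$
This is an inclusion between two modalised roles, meant to hold at every world. It is not monodic.

In this paper we show that such restrictions are unnecessary in the absence of agglomeration. Our results concern the full modal extension of $C^2$.

1. Satisfiability under global assumptions is NExpTime-complete, on constant and on varying domains, for every non-empty class of frames defined by axioms of modal depth at most one with at most two modal occurrences each. This includes the 22 systems of [6] without **C**, and interaction axioms such as $\mathbb D_ip\to\mathbb C_ip$.
2. The axiom **C** has three modal occurrences. Each of the 17 systems containing it is undecidable on constant domains, already for monadic sentences of modal depth one. Neither **M** nor **N** is needed. This dichotomy persists when the axiom **4** is added, so deleting **C** from **S4** = **MCNT4** makes its two-variable fragment decidable.
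3. On the varying domain models of [6], the boundary lies elsewhere. We locate it for all 39 systems, with and without global assumptions.

Section 2 gives the definitions and states the classification. Section 3 presents the upper bound, and Section 4 the undecidability results. Section 5 treats the remaining varying domain cases, and Section 6 discusses the results. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Syntax

Fix $n\ge1$. *Terms* are individual names and the two variables $x,y$. Predicates have arity at most two. The $\mathcal{ML}^n_{C^2}$ *formulas* are given by
$$\varphi::=\mathsf{true}\mid R(\bar t)\mid t=t'\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists^{\ge k}z\,\varphi\mid\Box_i\varphi,$$
where $z\in\{x,y\}$, $1\le i\le n$, and $k\geq1$ is written in binary. We use the usual abbreviations. The *depth* of a formula is the nesting depth of its boxes, and $C^2$ is the box-free fragment.

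The standard translation embeds the language of [6] into $\mathcal{ML}^n_{C^2}$. It also embeds *fully modalised $\mathcal{ALCOIQ}$*. By this we mean the extension of that language with nominals, inverse roles, qualified number restrictions, role inclusions, and roles $\Box_ir$, translated as $\Box_i\,r(x,y)$.

We use the following theorem of Pratt-Hartmann [13]: satisfiability and finite satisfiability of $C^2$ sentences, with numbers in binary, are NExpTime-complete. Names and nullary predicates do not affect it. A nullary predicate can be replaced by a sentence $\exists x\,Z(x)$. A name $a$ can be replaced by a predicate $O_a$ with $\exists^{=1}x\,O_a(x)$, rewriting for instance $R(x,a)$ as $\exists y\,(O_a(y)\wedge R(x,y))$. This rewriting preserves free variables.

### 2.2 Semantics

A *frame* is a pair $(W,\{N_i\}_{i\le n})$ with $W\neq\emptyset$ and $N_i\colon W\to2^{2^W}$. For $\alpha\subseteq W$, put $\Box_i\alpha=\{w\mid\alpha\in N_i(w)\}$.

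A *varying domain model* $\mathcal M$ assigns to each world $w$ of a frame a first-order structure with non-empty domain $\Delta_w$. In a *constant domain model*, all worlds have the same domain and the same interpretation of names.

Atoms, connectives and quantifiers are evaluated in the structure at the current world. Whenever we write $w\models\psi(\bar d)$ or $\mathfrak A\models\psi(\bar d)$, the tuple $\bar d$ gives values to exactly the free variables of $\psi$, and the assertion includes that these values lie in the domain. For $\bar d$ in $\Delta_w$,
$$w\models\Box_i\psi(\bar d)\quad\text{iff}\quad\{v\in W\mid v\models\psi(\bar d)\}\in N_i(w).$$
The set on the right is the *truth set* of $\psi(\bar d)$. As in the definition of [6], a world that lacks $d$ belongs to the truth set of neither $\psi(d)$ nor $\neg\psi(d)$.

In the *disjoint union* of frames or models, $\alpha$ is a neighbourhood of $w$ iff its intersection with the component of $w$ was one. Then $\Box_i\alpha$ is computed componentwise. Hence truth at a world and validity of propositional modal axioms are preserved.

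### 2.3 Frame Conditions and Formula Satisfiability

We consider the following conditions, each required for all $i$, $w$ and $\alpha,\beta\subseteq W$. Each is equivalent to the validity of the axiom beside it.

| | Condition | Axiom |
|---|---|---|
| **M** | $\alpha\in N_i(w)$ and $\alpha\subseteq\beta$ imply $\beta\in N_i(w)$ | $\Box_i(p\wedge q)\to\Box_ip$ |
| **C** | $\alpha,\beta\in N_i(w)$ implies $\alpha\cap\beta\in N_i(w)$ | $\Box_ip\wedge\Box_iq\to\Box_i(p\wedge q)$ |
| **N** | $W\in N_i(w)$ | $\Box_i\mathsf{true}$ |
| **T** | $\alpha\in N_i(w)$ implies $w\in\alpha$ | $\Box_ip\to p$ |
| **D** | $\alpha\in N_i(w)$ implies $W\setminus\alpha\notin N_i(w)$ | $\Box_ip\to\neg\Box_i\neg p$ |
| **P** | $\emptyset\notin N_i(w)$ | $\neg\Box_i\mathsf{false}$ |
| **Q** | $W\notin N_i(w)$ | $\neg\Box_i\mathsf{true}$ |
| **4** | $\Box_i\alpha\subseteq\Box_i\Box_i\alpha$ | $\Box_ip\to\Box_i\Box_ip$ |

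Following [6], $\mathsf{Pantheon}$ consists of the sets $L\subseteq\{\mathbf{M,C,N,T,D,P,Q}\}$ that include neither $\{\mathbf{N,Q}\}$ nor $\{\mathbf{M,Q}\}$. They define 39 different classes of *$L$ frames*. An *$L$ model* is a model based on an $L$ frame. Note that **T** implies **D** and **P**, and that **C** and **P** together imply **D**.

*Satisfiability* over a class of frames asks whether a sentence $\varphi$ holds at some world of a model based on a frame in the class. *Global satisfiability* takes a pair $(\gamma,\varphi)$ of sentences, and requires in addition that $\gamma$ hold at every world.

**Theorem 1.** *For every $n\ge1$ and $L\in\mathsf{Pantheon}$, the status of satisfiability and global satisfiability in $\mathcal{ML}^n_{C^2}$ over $L$ frames is as follows.*

| $L$ | Systems | Constant domain, both problems | Varying domain, satisfiability | Varying domain, global satisfiability |
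|---|---|---|---|---|
| without **C** | 22 | NExpTime-complete | NExpTime-complete | NExpTime-complete |
| with **C**, **T**, without **M** | 3 | undecidable | decidable | decidable |
| with **C**, without **M**, **T** | 8 | undecidable | decidable | undecidable |
| with **C**, **M** | 6 | undecidable | undecidable | undecidable |

Theorem 1 follows from Proposition 1 and Theorems 2–4 below.

### 2.4 First-Order Abstraction

Given $(\gamma,\varphi)$, let $\Box_{i_1}\psi_1,\dots,\Box_{i_m}\psi_m$ list its boxed subformulas, together with $\Box_i\mathsf{true}$ and $\Box_i\mathsf{false}$ for all $i$. Let $\bar z_j$ be the free variables of $\psi_j$, and take fresh predicates $R_j$ and $R_j^\Box$ of arity $|\bar z_j|$.

For a subformula $\chi$, let $\chi^*$ result from replacing each outermost $\Box_{i_j}\psi_j$ by $R_j^\Box(\bar z_j)$. Put
$$\mathsf{Def}=\bigwedge_{j\le m}\forall\bar z_j\,\big(R_j(\bar z_j)\leftrightarrow\psi_j^*\big).$$
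For a family $(\mathfrak A_w)_{w\in W}$ of structures, write $\|\chi(\bar d)\|=\{w\mid\mathfrak A_w\models\chi(\bar d)\}$. A family of models of $\mathsf{Def}$ is *coherent* with a frame on $W$ if, for all $j$, $w$ and $\bar d$ in the domain of $\mathfrak A_w$,
$$\mathfrak A_w\models R_j^\Box(\bar d)\quad\text{iff}\quad\|R_j(\bar d)\|\in N_{i_j}(w).$$
Every model has a coherent *expansion*, in which $R_j$ and $R^\Box_j$ are interpreted by $\psi_j$ and $\Box_{i_j}\psi_j$. Induction on $\chi$ gives the following.

**Lemma 1.** *In the model formed by a frame and a coherent family, $w\models\chi(\bar d)$ iff $\mathfrak A_w\models\chi^*(\bar d)$, for every subformula $\chi$ of $\gamma$ or $\varphi$.*

## 3 Reasoning without Agglomeration

In propositional logics without **C**, boxed formulas can be checked for consistency two at a time. This observation is due to Vardi [16], and it also underlies [6, Lemma 2]. We first state it as a property of frames.

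An *equation* on a non-empty set $W$ is a triple $(i,\alpha,\beta)$ with $\alpha,\beta\subseteq W$. A frame on $W$ *solves* it if $\Box_i\alpha=\beta$. Given two equations $(i,\alpha,\beta)$ and $(i',\alpha',\beta')$, possibly equal, each world has a vector in $\{0,1\}^4$ recording its membership in $\alpha,\beta,\alpha',\beta'$. The *diagram* of the pair is $(i,i',\delta)$, where $\delta$ is the set of vectors that occur. For a class $\mathcal K$ of frames, a *$\mathcal K$-diagram* is the diagram of a pair solved by some frame in $\mathcal K$. There are finitely many diagrams.

**Definition 1.** A non-empty class $\mathcal K$ of frames is *binary* if it is closed under disjoint unions and has the following property. If every pair from a non-empty set $\mathcal E$ of equations on $W$ has a $\mathcal K$-diagram, then some frame in $\mathcal K$ on $W$ solves all of $\mathcal E$.

**Proposition 1.** *The following classes are binary.*

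1. *Every non-empty class defined by propositional modal axioms of depth at most one, each with at most two occurrences of boxes. In particular, the class of $L$ frames, for $L\in\mathsf{Pantheon}$ with $\mathbf C\notin L$.*
2. *The class of $L$ frames satisfying **4**, for $L\in\mathsf{Pantheon}$ with $\mathbf C\notin L$.*

Point 1 allows different axioms for different boxes, as well as axioms linking two boxes.

In a first-order model there may be infinitely many equations, one for each boxed subformula and each tuple of objects. We reduce them to polynomially many by closing the set of worlds under permutations of the domain.

Fix a constant domain $\Delta$ in which the names of $(\gamma,\varphi)$ denote distinct elements. Call the other elements *unnamed*. A *shape* is a 4-tuple $s$ whose entries are these names or placeholders $u_1,\dots,u_4$. An *instance* of $s$ replaces names by their denotations, and distinct placeholders by distinct unnamed elements.

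A *pattern* is a tuple $(j,k,s,b)$, where $j,k\le m$, $s$ is a shape and $b\in\{0,1\}^4$. A structure *realises* it if, for some instance $(d_1,d_2,d_3,d_4)$ of $s$, the truth values of
$$R_j[d_1,d_2],\quad R_j^\Box[d_1,d_2],\quad R_k[d_3,d_4],\quad R_k^\Box[d_3,d_4]$$
form the vector $b$. Here $R_j[d,e]$ means $R_j(\bar z_j)$ under $x\mapsto d$, $y\mapsto e$, and likewise for $R_j^\Box$. A structure that does not realise a pattern *omits* it. There are polynomially many patterns.

For a set $S$ of patterns, put $S_{jks}=\{b\mid(j,k,s,b)\in S\}$. We call $S$ *admissible* if $(i_j,i_k,S_{jks})$ is a $\mathcal K$-diagram whenever $S_{jks}\ne\emptyset$.

**Lemma 2.** *Let $\mathcal K$ be binary. The pair $(\gamma,\varphi)$ has a constant domain model over $\mathcal K$, with the given $\Delta$ and names, iff there are an admissible set $S$ and models $\mathfrak B_q$ of $\mathsf{Def}\wedge\gamma^*$, for $q\in S\cup\{0\}$, with that domain and those names, such that:*

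1. *$\mathfrak B_0\models\varphi^*$;*
2. *$\mathfrak B_p$ realises $p$, for each $p\in S$;*
3. *every $\mathfrak B_q$ omits every pattern outside $S$.*

The third condition speaks of four elements at once. It can nevertheless be expressed with two variables.

**Lemma 3.** *For each pattern $p$ one can compute in polynomial time a $C^2$ sentence $\omega_p$, possibly with fresh names, such that a structure omits $p$ iff it satisfies $\omega_p$ under some interpretation of the fresh names.*

These lemmas eliminate the modal operators, at the cost of guessing $S$.

**Theorem 2.** *For every binary class of frames, satisfiability and global satisfiability in $\mathcal{ML}^n_{C^2}$ are NExpTime-complete, both on constant and on varying domains. The upper bound also holds for finite models.*

Since $\mathcal{ALCOIQ}$ is already NExpTime-hard [15], we obtain the following.

**Corollary 1.** *For every binary class of frames, satisfiability in fully modalised $\mathcal{ALCOIQ}$ with global TBoxes is NExpTime-complete, both on constant and on varying domains.*

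## 4 Undecidability with Agglomeration

**Theorem 3.** *Let $L\in\mathsf{Pantheon}$ with $\mathbf C\in L$. Satisfiability over $L$ frames is undecidable on constant domains. If $\mathbf M\in L$, it is undecidable on varying domains too. Both statements hold for two-variable sentences of depth one with a single box operator and predicates of arity at most one, without equality, names or counting. They remain true if **4** is added to $L$.*

As in [9], we encode a grid, and as in [10], we simulate binary relations by modalised monadic formulas. When $\mathbf M\in L$, the argument is close to those for normal logics. Agglomeration combines three sides of a square, and monotonicity yields the fourth.

The new case is $\mathbf M\notin L$. An intersection of neighbourhoods is then informative only if it is *exactly* the truth set of some formula. We use two kinds of worlds, told apart by a nullary predicate $G$. The formulas describing the sides of a square hold trivially where $G$ is true. If the square fails to close, they become contradictory where $G$ is false. Their intersection is then a truth set that we have declared not to be a neighbourhood.

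## 5 Agglomeration on Varying Domains

In this section $\mathbf C\in L$ and $\mathbf M\notin L$, and models have varying domains.

**Theorem 4.** *Let $L\in\mathsf{Pantheon}$ with $\mathbf C\in L$ and $\mathbf M\notin L$. For $\mathcal{ML}^n_{C^2}$ on varying domain $L$ models:*

1. *if $\mathbf T\in L$, global satisfiability is decidable;*
2. *if $\mathbf T\notin L$, satisfiability is decidable;*
3. *if $\mathbf T\notin L$, global satisfiability is undecidable.*

The reason for decidability is that, in a sufficiently symmetric model, a non-empty intersection of truth sets determines the objects it speaks about. It can therefore equal the truth set of a formula only if it involves at most two objects. We now make this precise.

For $h\ge0$, let $\sigma_h$ consist of the input symbols, the $R_j$ with $\psi_j$ of depth at most $h$, and the $R_j^\Box$ with $\psi_j$ of depth less than $h$. Let $\mathsf{Def}_h$ be the part of $\mathsf{Def}$ that defines the $R_j\in\sigma_h$. For large $h$, these are the full signature and $\mathsf{Def}$. Write $\mathsf t_i$ and $\mathsf f_i$ for the nullary predicates standing for $\Box_i\mathsf{true}$ and $\Box_i\mathsf{false}$.

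Fix $h$. An *$i$-atom* is a formula $R_j(\bar z)$ with $R_j\in\sigma_h$, $i_j=i$ and $\bar z$ a tuple over $\{x,y\}$. An *$i$-fact* is the same with elements in place of variables. Below, $\tau$ is an $i$-atom, and $\pi,\pi'$ are non-empty conjunctions of distinct $i$-atoms. A superscript $\Box$ replaces each $R_j$ by $R_j^\Box$. We write $\forall^{\ne}$ for universal closure restricted to distinct values of distinct variables.

For a class $\mathcal C$ of models of $\mathsf{Def}_h$, let $\Sigma(\mathcal C)$ consist of the following $\sigma_{h+1}$-sentences, for all $i$.

- **(R1)** $\forall^{\ne}(\pi^\Box\to\tau^\Box)$, if $\pi$ and $\tau$ have the same variables and $\mathcal C\models\forall^{\ne}(\pi\leftrightarrow\tau)$.
- **(R2)** $\forall^{\ne}(\mathsf f_i\to\tau^\Box)$, if $\mathcal C\models\forall^{\ne}\neg\tau$.
- **(R3)** $\neg(\pi^\Box\wedge\pi'^\Box)$, if $\mathbf D\in L$, the formulas $\pi,\pi'$ have no variables, and $\mathcal C\models\pi\leftrightarrow\neg\pi'$.
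- **(R4)** $\mathsf t_i$ if $\mathbf N\in L$; $\neg\mathsf t_i$ if $\mathbf Q\in L$; $\neg\mathsf f_i$ if $\mathbf P\in L$; and all $\forall^{\neq}(\tau^\Box\to\tau)$ if $\mathbf T\in L$.

We call the finitely many sentences evaluated in $\mathcal C$ in (R1)–(R3) the *tests*.

**Lemma 4.** *If $\mathcal C$ contains the $\sigma_h$-reducts of all structures in the expansion of an $L$ model, then all structures in that expansion satisfy $\Sigma(\mathcal C)$.*

A non-empty family $(\mathfrak B_v)_{v\in W}$ of models of $\mathsf{Def}_h$ is *generic for $\mathcal C$ over* a set $U$ if:

- each domain is a subset of $U$ with infinite complement;
- the family is closed under permutations of $U$;
- every test true in all $\mathfrak B_v$ is true in $\mathcal C$.

A structure $\mathfrak B$ is an *$i$-witness* for $\mathfrak A$ if $\mathfrak A\models F^\Box$ implies $\mathfrak B\models F$, for every $i$-fact $F$.

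**Lemma 5.** *Let $(\mathfrak B_v)_{v\in W}$ be generic for $\mathcal C$ over $U$, and let $\mathfrak A\models\Sigma(\mathcal C)$ have its domain within $U$. Suppose that $\mathfrak A\models\mathsf f_i$, or that some $\mathfrak B_v$ is an $i$-witness for $\mathfrak A$. Let $\mathcal N_i(\mathfrak A)$ be the closure under binary intersections of*
$$\{\,\|F\|\mid F\text{ is an $i$-fact and }\mathfrak A\models F^\Box\,\}.$$
*Then $\|F\|\in\mathcal N_i(\mathfrak A)$ iff $\mathfrak A\models F^\Box$, for all $i$-facts $F$ over the domain of $\mathfrak A$. Moreover, $\mathcal N_i(\mathfrak A)$ satisfies those of **C**, **N**, **D**, **P**, **Q** that belong to $L$.*

If $\mathbf T\in L$, every world is its own witness, and Point 1 of Theorem 4 follows by a fixpoint computation. Otherwise witnesses have to be supplied, and we use induction on depth. Let $\mathcal C_h$ be the class of $\sigma_h$-reducts of the structures occurring in expansions of $L$ models.

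**Lemma 6.** *Let $\mathbf T\notin L$. A $\sigma_{h+1}$-structure $\mathfrak A$ is in $\mathcal C_{h+1}$ iff it satisfies $\mathsf{Def}_{h+1}$ and $\Sigma(\mathcal C_h)$, and has an $i$-witness in $\mathcal C_h$ for each $i$ with $\mathfrak A\models\neg\mathsf f_i$. Moreover, it is decidable, uniformly in the input and in $h$, whether a $C^2$ sentence has a model in $\mathcal C_h$.*

## 6 Discussion

We have determined which of the 39 systems of [6] admit a decidable two-variable logic, under both domain assumptions. On constant domains the answer depends on **C** alone. Without **C**, modalised roles, global assumptions, and the description logic constructs proposed in [6] all stay within NExpTime. For comparison, global reasoning over $\mathbf K_n$ on constant domains is undecidable even for the monodic fragment of $C^2$ [2].

The results also bear on products of neighbourhood and relational logics. Reading $\forall x$ and $\forall y$ as **S5** boxes on triples in $W\times\Delta\times\Delta$, Theorem 2 shows that the three-dimensional logic $L\times\mathbf{S5}\times\mathbf{S5}$ is decidable when $\mathbf C\notin L$. Every normal logic between $\mathbf K^3$ and $\mathbf{S5}^3$ is undecidable [8].

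Several questions remain. We have not determined the complexity of the decidable cases of Theorem 4, which depend on the convention for truth sets in Section 2.2. We have not addressed the exact complexity of the $\mathcal{ALC}$-based language of [6]. Rigid roles are not covered, since they break the symmetry used in Lemma 2. Finally, it would be interesting to treat further iterated axioms, such as **B** and **5**.

## A Proofs for Section 3

**Proof of Proposition 1.** All the classes are modally defined, hence closed under disjoint unions. For $L\in\mathsf{Pantheon}$ there is a one-world $L$ frame satisfying **4**: take $N_i(w)=\{W\}$ if $\mathbf N\in L$, and $N_i(w)=\emptyset$ otherwise. Now let $\mathcal E$ be a non-empty set of equations on $W$ all of whose pairs have $\mathcal K$-diagrams.

*Point 1.* The neighbourhoods can be chosen separately at each world, so fix $w\in W$. Regard the statements "$\alpha\in N_i(w)$" as propositional unknowns. Under a given valuation, the truth of an axiom at $w$ is a Boolean condition on at most two unknowns. Validity of the axioms at $w$ is thus expressed by a set $\Theta$ of clauses with at most two literals. Each $(i,\alpha,\beta)\in\mathcal E$ prescribes one literal, namely that $\alpha\in N_i(w)$ iff $w\in\beta$. We must satisfy $\Theta$ together with all prescribed literals.

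Consider first two equations of $\mathcal E$. Some frame $(V,\{N'_i\})\in\mathcal K$ solves a pair with the same diagram. So there are a map $g\colon V\to W$ preserving membership vectors and a world $v$ with $g(v)=w$. For all $i$, put
$$N_i(w)=\{\alpha\subseteq W\mid g^{-1}(\alpha)\in N'_i(v)\}.$$
This satisfies the two prescribed literals. It also satisfies $\Theta$, because a formula of depth at most one holds at $w$ under a valuation iff it holds at $v$ under the preimage of that valuation.

We conclude by the majority argument of [3]. The solutions of $\Theta$ are closed under pointwise majority of three. Given $k\ge3$ prescribed literals, take by induction three solutions that satisfy all of them except possibly the first, the second and the third, respectively. Their majority satisfies all $k$. Propositional compactness finishes the proof.

*Point 2.* Fix $i$. Let $\preceq$ be inclusion if $\mathbf M\in L$, and equality otherwise. The *generators* at $w$ are the sets $\alpha$ and $\beta$ for all $(i,\alpha,\beta)\in\mathcal E$ with $w\in\beta$, together with $W$ if $\mathbf N\in L$. Put
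$$N_i(w)=\{\xi\mid\eta\preceq\xi\text{ for some generator }\eta\text{ at }w\}.$$
This gives **M** and **N** when required.

An equation $(i,\alpha',\beta')$ can fail only if $\eta\preceq\alpha'$ for a generator $\eta$ at some $w\notin\beta'$. A required condition among **T**, **P**, **Q** can fail only if some generator at $w$ misses $w$, is empty, or equals $W$, respectively. Condition **D** can fail only if two generators at $w$ are complementary, or disjoint when $\mathbf M\in L$.

Each of these situations involves at most two equations and is determined by their diagram. None occurs for a pair solved by a frame in $\mathcal K$, since there the generators at a world are neighbourhoods of it, by **4**. So none occurs in $\mathcal E$.

It remains to check **4**. Let $w\in\Box_i\xi$. If $\mathbf N\in L$ and $\xi=W$, then $\Box_i\xi=W\in N_i(w)$. Otherwise there are two cases.

- If $\mathbf M\in L$, then $\xi$ includes a generator coming from some $(i,\alpha,\beta)$ with $w\in\beta$. Hence $\beta\subseteq\Box_i\xi$, and $\beta$ is a generator at $w$.
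- If $\mathbf M\notin L$ and $\mathcal E$ contains an equation $(i,\xi,\beta)$, then $\Box_i\xi=\beta$ is a generator at $w$. If $\mathcal E$ contains no such equation, then it contains some $(i,\alpha,\xi)$, and $\Box_i\xi=\xi$.

In each case $\Box_i\xi\in N_i(w)$. ∎

**Proof of Lemma 2.** On a constant domain, a family is coherent with a frame iff the frame solves all the equations
$$e_j(d,d')=\big(i_j,\ \|R_j[d,d']\|,\ \|R_j^\Box[d,d']\|\big),\qquad j\le m,\quad d,d'\in\Delta.$$

($\Rightarrow$) Take the expansion of the model, and let $S$ be the set of patterns realised at some world. Suitable structures $\mathfrak B_q$ can be chosen among the worlds. The set $S_{jks}$ is the union, over the instances $(d_1,\dots,d_4)$ of $s$, of the vector sets in the diagrams of the pairs $e_j(d_1,d_2)$, $e_k(d_3,d_4)$. Since $\mathcal K$ is closed under disjoint unions, a non-empty union of this kind again gives a $\mathcal K$-diagram. So $S$ is admissible.

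($\Leftarrow$) Let $\Pi$ be the group of permutations of $\Delta$ that fix the named elements. Put $W=(S\cup\{0\})\times\Pi$, and let the structure at $(q,g)$ be the image of $\mathfrak B_q$ under $g$. All these structures satisfy $\mathsf{Def}\wedge\gamma^*$, and they agree on the domain and the names.

Consider two equations $e_j(d_1,d_2)$ and $e_k(d_3,d_4)$. The tuple $\bar d=(d_1,\dots,d_4)$ is an instance of some shape $s$. The membership vector of the world $(q,g)$ is the vector of truth values of $g^{-1}(\bar d)$ in $\mathfrak B_q$. As $g$ ranges over $\Pi$, the tuple $g^{-1}(\bar d)$ ranges over exactly the instances of $s$. By Conditions 2 and 3, the diagram of the pair is therefore $(i_j,i_k,S_{jks})$, which is a $\mathcal K$-diagram.

Since $\mathcal K$ is binary, some frame in $\mathcal K$ solves all the equations. By Lemma 1, $\gamma$ holds everywhere and $\varphi$ holds at $(0,\mathrm{id})$. Note that $W$ is finite if $\Delta$ is. ∎

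**Proof of Lemma 3.** Let $p=(j,k,s,b)$. Let $\lambda$ state the two literals that $b$ prescribes for $(s_1,s_2)$, and that the placeholders occurring there denote distinct unnamed elements. Define $\mu$ in the same way for $(s_3,s_4)$. These formulas are quantifier-free. The pattern is realised iff $\lambda\wedge\mu$ holds under some injective assignment to the placeholders. We distinguish cases by the number of placeholders in $s$.

*At most two.* Realisation is directly a $C^2$ sentence, and $\omega_p$ is its negation.

*Three.* By symmetry, assume that $\lambda$ has two placeholders $u,v$, and that $\mu$ has the third, $v'$, and possibly $u$. Add the conjunct $u\ne v'$ to $\mu$, and write the formulas as $\lambda(u,v)$ and $\mu(u,v')$. Two non-empty sets have distinct representatives iff their union has at least two elements. So we take for $\omega_p$ the negation of
$$\exists x\,\big(\exists y\,\lambda(x,y)\wedge\exists y\,\mu(x,y)\wedge\exists^{\ge2}y\,(\lambda(x,y)\vee\mu(x,y))\big).$$

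*Four.* Replace $\lambda(x,y)$ by $\lambda(x,y)\vee\lambda(y,x)$, and likewise for $\mu$. The two formulas now define undirected graphs without loops, and $p$ is omitted iff every $\lambda$-edge meets every $\mu$-edge. Take fresh names $c_1,\dots,c_4$. Let $\omega_p$ say that one of the graphs has no edge, or that both of the following hold:
$$\forall x\forall y\,\Big(\lambda(x,y)\vee\mu(x,y)\to\bigvee_{r}(x=c_r\vee y=c_r)\Big),$$
$$\bigwedge_{r,t}\forall x\forall y\,\big(\lambda(c_r,x)\wedge\mu(c_t,y)\to c_r=c_t\vee c_r=y\vee x=c_t\vee x=y\big).$$

Suppose that $p$ is omitted and that both graphs have edges. Let the names denote the ends of one edge from each graph. Every edge meets the chosen edge of the other graph, so the first sentence holds, and the second is immediate.

Conversely, suppose that both sentences hold. By the first, every edge has an end among the $c_r$. The second then shows that any $\lambda$-edge meets any $\mu$-edge. ∎

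**Proof of Theorem 2.** Hardness is inherited from $C^2$, since $\mathcal K$ is non-empty.

*Constant domains.* Guess which names are equal, identify them, and add to $\gamma$ that the remaining names are distinct. Then guess a set $S$ of patterns, and check its admissibility against the fixed finite list of $\mathcal K$-diagrams.

Let $\rho_0=\varphi^*$. For $p\in S$, let $\rho_p$ be a quantifier-free sentence saying that $p$ is realised, with fresh names for the placeholders. Let $\Omega_S$ be the conjunction, over $q\in S\cup\{0\}$, of copies of
$$\mathsf{Def}\wedge\gamma^*\wedge\rho_q\wedge\bigwedge_{p\notin S}\omega_p,$$
renamed so that different copies share only the input names.

The sentence $\Omega_S$ is in $C^2$ and has polynomial size. By Lemmas 2 and 3, the input has a model with domain $\Delta$ iff, for some guess, $\Omega_S$ has one. So [13] gives the NExpTime bound, for arbitrary and for finite models.

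*Varying domains.* We use the standard relativisation to an existence predicate (cf. [18]). Names are now non-rigid, so we first eliminate them as in Section 2.1, adding the singleton axioms to $\gamma$. Take a fresh unary predicate $E$, and define $\chi^E$ by relativising quantifiers to $E$ and putting
$$(\Box_i\psi)^E=\Box_i\Big(\psi^E\wedge\bigwedge_{z\text{ free in }\psi}E(z)\Big).$$

A varying domain model gives a constant domain model on $\bigcup_w\Delta_w$, with $E$ interpreted at $w$ by $\Delta_w$. Conversely, a constant domain model in which $E$ is never empty gives a varying domain model, by restricting each world to $E$. In both directions, induction shows that $\chi$ and $\chi^E$ agree on tuples from $E$. So $(\gamma,\varphi)$ reduces to $(\gamma^E\wedge\exists x\,E(x),\ \varphi^E)$, and finiteness is preserved. ∎

## B Proofs for Section 4

A *domino system* is a finite set of tiles with horizontal and vertical compatibility relations. It is undecidable whether a domino system tiles $\mathbb Z^2$ [4]. By König's lemma, it does so iff it tiles every finite square.

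**Proof of Theorem 3.** We write $\Box$ for $\Box_1$. In the models we construct, all the $N_i$ coincide.

Take a unary predicate $X_t$ for each tile $t$. For formulas $H(x,y)$ and $V(x,y)$, let $\mathsf{Tile}(H,V)$ say that:

- every element satisfies exactly one $X_t$;
- $\forall x\exists y\,H(x,y)$ and $\forall x\exists y\,V(x,y)$;
- $H$-related elements carry horizontally compatible tiles, and $V$-related elements vertically compatible ones.

Suppose that a world satisfies $\mathsf{Tile}(H,V)$, and that all its elements $a,b,c,d$ satisfy
$$V(a,c)\wedge H(a,b)\wedge V(b,d)\to H(c,d).\tag{1}$$
Choose an infinite $H$-path, and above each of its elements an infinite $V$-path. By (1) and induction, each row is an $H$-path. So the system tiles $\mathbb N^2$, and hence $\mathbb Z^2$.

To enforce (1), take unary predicates $A_1,\dots,A_4$, and put
$$\eta_H(x,y)=A_2(x)\to A_3(y),\qquad\eta_V(x,y)=(A_1(y)\to A_2(x))\wedge(A_3(x)\to A_4(y)).$$
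The following is a tautology:
$$\eta_V(a,c)\wedge\eta_H(a,b)\wedge\eta_V(b,d)\wedge A_1(c)\to A_4(d).\tag{2}$$

Let $\mathbf h=(1,0)$ and $\mathbf v=(0,1)$. For $c\in\mathbb Z^2$, the *marking* $\mathfrak m_c$ interprets these predicates on $\mathbb Z^2$ by
$$A_1=\{c\},\quad A_2=\{c-\mathbf v\},\quad A_3=\{c-\mathbf v+\mathbf h\},\quad A_4=\{c+\mathbf h\}.$$

*Claim.* The formula $\eta_H(a,b)$ holds in all markings iff $b=a+\mathbf h$, and so does $A_1(a)\to A_4(b)$. The formula $\eta_V(a,b)$ holds in all markings iff $b=a+\mathbf v$.

*Proof of Claim.* The right-to-left directions are immediate. For the converses, use $\mathfrak m_{a+\mathbf v}$, $\mathfrak m_a$ and $\mathfrak m_b$, respectively. ∎

*Case $\mathbf M\in L$.* Put $H=\Box\eta_H$ and $V=\Box\eta_V$, and consider
$$\mathsf{Tile}(H,V)\wedge\forall x\forall y\,\big(\Box(A_1(x)\to A_4(y))\to H(x,y)\big).$$
Let this hold at a world of a varying domain $L$ model, and assume the premise of (1). By **C**, the intersection of the three truth sets is a neighbourhood. All four elements exist at each of its worlds, so by (2) it is included in the truth set of $A_1(c)\to A_4(d)$. By **M** and the second conjunct, $H(c,d)$ holds. So there is a tiling.

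Conversely, given a tiling, take $W=\Delta=\mathbb Z^2$ and $N_i(w)=\{W\}$. Let world $c$ carry the marking $\mathfrak m_c$ and the tiling. This frame satisfies all our conditions except **Q**, which is not in $L$. By the Claim, the sentence holds at every world.

*Case $\mathbf M\notin L$.* Take nullary predicates $G$ and $Z$. The latter only serves to accommodate **Q**. Put
$$H=\Box\big(Z\wedge(G\vee\eta_H)\big),\qquad V=\Box\big(Z\wedge(G\vee\eta_V)\big),$$
and consider the conjunction of $\mathsf{Tile}(H,V)$ with
$$\forall x\forall y\,\Big(\neg H(x,y)\to\Box\big(Z\wedge A_1(x)\wedge(G\vee\neg A_4(y))\big)\Big),\tag{3}$$
$$\forall x\,\neg\Box\big(Z\wedge A_1(x)\wedge G\big).\tag{4}$$

Let this hold at a world of a constant domain $L$ model, and suppose that (1) fails for $a,b,c,d$. The premise of (1) gives three neighbourhoods, and (3) gives a fourth. By **C**, their intersection is a neighbourhood. It is the set of worlds satisfying
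$$Z\wedge A_1(c)\wedge\Big(G\vee\big(\eta_V(a,c)\wedge\eta_H(a,b)\wedge\eta_V(b,d)\wedge\neg A_4(d)\big)\Big).$$
By (2), this is exactly the truth set of $Z\wedge A_1(c)\wedge G$, contradicting (4). So (1) holds, and there is a tiling.

Conversely, given a tiling, take $\Delta=\mathbb Z^2$ and $W=(\mathbb Z^2\times\{0,1\})\cup\{w_0,w_1\}$. Interpret the predicates as follows, leaving the unspecified ones empty.

- The *twins* $(c,0)$ and $(c,1)$ both carry $\mathfrak m_c$ and satisfy $Z$. Only $(c,1)$ satisfies $G$.
- The world $w_0$ carries the tiling, satisfies $Z$ and $G$, and has $A_1=\Delta$.
- The world $w_1$ falsifies $Z$.

Let $\mathcal N$ consist of the sets that contain $w_0$, miss $w_1$, and separate no pair of twins, together with $W$ if $\mathbf N\in L$. Put $N_i(w)=\{\alpha\in\mathcal N\mid w\in\alpha\}$.

This frame satisfies **C** and **T**, hence **D** and **P**. It satisfies **4**, because $\Box_i\alpha$ is $\alpha$ for $\alpha\in\mathcal N$ and is empty otherwise. It satisfies **N** if $\mathbf N\in L$, and **Q** otherwise.

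Every formula under a box in our sentence is true at $w_0$ and false at $w_1$. So its box holds at $w_0$ iff its truth set separates no twins. By the Claim, $H$ and $V$ define at $w_0$ the horizontal and vertical successor relations, which gives $\mathsf{Tile}(H,V)$. For $d\ne c+\mathbf h$, the truth set in (3) for the pair $(c,d)$ is $\{w_0,(c,0),(c,1)\}$, so (3) holds. The truth set in (4) for $c$ is $\{w_0,(c,1)\}$, so (4) holds. ∎

## C Proofs for Section 5

**Proof of Lemma 4.** For (R1), suppose that distinct elements $\bar d$ satisfy $\pi^\Box$ at $w$. By **C**, $\|\pi(\bar d)\|\in N_i(w)$. Since $\pi$ and $\tau$ have the same variables, both $\|\pi(\bar d)\|$ and $\|\tau(\bar d)\|$ contain only worlds where all of $\bar d$ exists. The test shows that these sets are equal, so $\tau^\Box(\bar d)$ holds at $w$.

In (R2), the test gives $\|\tau(\bar d)\|=\emptyset$, and $\mathsf f_i$ says that $\emptyset$ is a neighbourhood. A violation of (R3) would give two complementary neighbourhoods, by **C**. Finally, (R4) restates the frame conditions. ∎

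**Proof of Lemma 5.** Each $\alpha\in\mathcal N_i(\mathfrak A)$ has a *presentation*: a finite non-empty set $\Phi$ of $i$-facts such that $\alpha=\bigcap_{F\in\Phi}\|F\|$ and $\mathfrak A\models F^\Box$ for all $F\in\Phi$.

*Claim.* Let $\Phi$ be any finite set of $i$-facts, and suppose that $\alpha=\bigcap_{F\in\Phi}\|F\|$ is non-empty. Then the elements that exist at every world of $\alpha$ are exactly those occurring in $\Phi$.

*Proof of Claim.* Elements occurring in $\Phi$ exist throughout $\alpha$ by definition. Suppose that $d$ does not occur in $\Phi$ and exists at $v\in\alpha$. Swap $d$ with an element of $U$ outside the domain of $\mathfrak B_v$. This fixes the elements of $\Phi$, and so yields a world of $\alpha$ without $d$. ∎

If $\mathfrak A\models F^\Box$, then $\|F\|\in\mathcal N_i(\mathfrak A)$ by definition. Conversely, let $\|F\|$ have a presentation $\Phi$.

Suppose that $\|F\|\ne\emptyset$. By the Claim, the same elements occur in $F$ and in $\Phi$, and there are at most two of them. Replacing distinct elements by distinct variables turns $F$ into an $i$-atom $\tau$, and $\Phi$ into a conjunction $\pi$ with the same variables. By closure under permutations, $\forall^{\ne}(\pi\leftrightarrow\tau)$ holds in all $\mathfrak B_v$, and hence in $\mathcal C$. Now (R1) gives $\mathfrak A\models F^\Box$.

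Suppose that $\|F\|=\emptyset$. An $i$-witness would belong to every member of $\mathcal N_i(\mathfrak A)$, so there is none, and $\mathfrak A\models\mathsf f_i$. With $\tau$ as before, closure under permutations gives the test $\forall^{\ne}\neg\tau$. Now (R2) gives $\mathfrak A\models F^\Box$.

Condition **C** holds by construction. Conditions **N**, **P** and **Q** follow from (R4) and the equivalence just proved, applied to the facts standing for $\mathsf{true}$ and $\mathsf{false}$.

For **D**, suppose that $\alpha$ and $W\setminus\alpha$ have presentations $\Phi$ and $\Phi'$. If one of the sets is empty, then $\mathfrak A\models\mathsf f_i$, and we present that set by the single fact standing for $\mathsf{false}$.

Assume that some element occurs in $\Phi$. Then there is $v\in\alpha$. Apply a permutation to $\mathfrak B_v$ to obtain a world $v'$ whose domain avoids all elements of $\Phi\cup\Phi'$. Then $v'\notin\alpha$, so $v'$ satisfies $\Phi'$, and so no element occurs in $\Phi'$. But then $v$ satisfies $\Phi'$ too, contradicting $v\in\alpha$.

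By symmetry, no element occurs in $\Phi$ or in $\Phi'$. Their conjunctions pass the test in (R3), and $\mathfrak A$ violates (R3). This is a contradiction. ∎

**Proof of Lemma 6.** We use $C^2$ sentences $\theta$ over $\sigma_h$ and further symbols, including a unary predicate $E$. They will imply the sentence $\mathsf{In}_h$, which says that $E$ is non-empty and that all symbols of $\sigma_h$ are interpreted within $E$. The *$E$-part* of a model of $\theta$ is the induced $\sigma_h$-structure on $E$. We say that $\theta$ *describes* $\mathcal C_h$ if:

- (a) the $E$-part of every model of $\theta$ is in $\mathcal C_h$;
- (b) for each $\mathfrak A\in\mathcal C_h$, every superset of its domain of sufficiently large cardinality carries a model of $\theta$ with $E$-part $\mathfrak A$.

By induction on $h$, we compute a sentence $\theta_h$ describing $\mathcal C_h$ and prove the equivalence in the lemma. This also gives the decidability statement, since $\chi$ has a model in $\mathcal C_h$ iff $\theta_h\wedge\chi^E$ is satisfiable. In particular, $\Sigma(\mathcal C_h)$ is computable from $\theta_h$.

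Any structure can be placed on a one-world $L$ frame. So $\mathcal C_0$ is the class of models of $\mathsf{Def}_0$, and we take $\theta_0=\mathsf{In}_0\wedge\mathsf{Def}_0^E$. Now suppose that $\theta_h$ is given.

*Necessity.* Let $\mathfrak A\in\mathcal C_{h+1}$ occur at a world $w$ of an $L$ model. It satisfies $\mathsf{Def}_{h+1}$, and it satisfies $\Sigma(\mathcal C_h)$ by Lemma 4.

Suppose that $\mathfrak A\models\neg\mathsf f_i$. Introduce a constant for each element of $\mathfrak A$. Consider the theory consisting of $\theta_h$, the distinctness of these constants, and all $i$-facts $F$ with $\mathfrak A\models F^\Box$.

By **C** and $\emptyset\notin N_i(w)$, any finitely many of these facts hold together at some world. Apply (b) to that world, with a large set that also includes the domain of $\mathfrak A$. This shows that the theory is finitely satisfiable. By compactness it has a model, in which we may identify the constants with the elements they name. By (a), its $E$-part is an $i$-witness in $\mathcal C_h$.

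*Sufficiency.* Let $\mathfrak A$ satisfy the stated conditions. Choose a non-empty finite collection of $L$ models whose worlds include the required witnesses, and a counterexample to each test that fails in $\mathcal C_h$. Let $U$ consist of their elements, those of $\mathfrak A$, and infinitely many others.

Take the disjoint union of the images of these models under all permutations of $U$. This is an $L$ model, with set of worlds $W$, say. The $\sigma_h$-reducts of its expansion form a generic family for $\mathcal C_h$, so Lemma 5 provides the sets $\mathcal N_i(\mathfrak A)$.

Add a new world $w$ that interprets the input symbols as $\mathfrak A$ does. Declare $\alpha\subseteq W\cup\{w\}$ to be an $i$-neighbourhood of an old world iff $\alpha\cap W$ was one, and of $w$ iff $\alpha\cap W\in\mathcal N_i(\mathfrak A)$. Since $L\subseteq\{\mathbf{C,N,D,P,Q}\}$, this is an $L$ frame. Truth at the old worlds is unchanged.

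By Lemma 5, $w\models\Box_{i_j}\psi_j(\bar d)$ iff $\mathfrak A\models R_j^\Box(\bar d)$, for all $R_j^\Box\in\sigma_{h+1}$. The predicates $R_j\in\sigma_{h+1}$ are then determined by $\mathsf{Def}_{h+1}$. So $\mathfrak A$ is the $\sigma_{h+1}$-reduct of the expansion at $w$, and $\mathfrak A\in\mathcal C_{h+1}$.

*The next description.* For each $i$, take a fresh copy of the signature of $\theta_h$, marked by a superscript $(i)$. Let $\theta_{h+1}$ be the conjunction of $\mathsf{In}_{h+1}$, the relativisations to $E$ of $\mathsf{Def}_{h+1}$ and $\Sigma(\mathcal C_h)$, and
$$\bigwedge_i\Big(\neg\mathsf f_i\to\theta_h^{(i)}\wedge\bigwedge_{R_j\in\sigma_h,\ i_j=i}\forall\bar z_j\,\big(R_j^\Box(\bar z_j)\to R_j^{(i)}(\bar z_j)\big)\Big).$$

Property (a) follows from sufficiency. For (b), let $\mathfrak A\in\mathcal C_{h+1}$ and take its witnesses, which exist by necessity. The class $\mathcal C_h$ is closed under isomorphism. So, by renaming the elements outside $\mathfrak A$, we can place the witnesses inside any sufficiently large superset of the domain of $\mathfrak A$. Property (b) for $\theta_h$ then interprets each copy that is needed, and the other copies are interpreted arbitrarily. ∎

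**Proof of Theorem 4.** *Point 1.* Take $h$ so large that $\sigma_h$ is the full signature. Let $\mathcal D_0$ be the class of models of $\mathsf{Def}\wedge\gamma^*$, and let $\mathcal D_{k+1}$ consist of the members of $\mathcal D_k$ that satisfy $\Sigma(\mathcal D_k)$.

By induction and [13], each $\Sigma(\mathcal D_k)$ is computable, and each $\mathcal D_k$ is defined by a computable $C^2$ sentence. The sets $\Sigma(\mathcal D_k)$ increase within a finite set. We therefore reach a class $\mathcal D$ with $\mathcal D\models\Sigma(\mathcal D)$. We show that $(\gamma,\varphi)$ has an $L$ model iff $\varphi^*$ has a model in $\mathcal D$, which is decidable.

If $(\gamma,\varphi)$ has an $L$ model, then by Lemmas 1 and 4 its expansion lies within every $\mathcal D_k$. One of its structures satisfies $\varphi^*$.

Conversely, let $W$ be the set of members of $\mathcal D$ whose domain is a subset of $\mathbb N$ with infinite complement. By the Löwenheim–Skolem theorem, this family contains a model of $\varphi^*$ and is generic for $\mathcal D$. By (R4), each member is its own $i$-witness.

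Put $N_i(\mathfrak A)=\mathcal N_i(\mathfrak A)$. Every set in $N_i(\mathfrak A)$ contains $\mathfrak A$, so **T** holds. By Lemma 5, this is an $L$ frame with which the family is coherent. Lemma 1 now gives the required model.

*Point 2.* Let $h$ be the depth of $\varphi$. Then $\varphi$ is satisfiable iff $\varphi^*$ has a model in $\mathcal C_h$. This is decidable by Lemma 6.

*Point 3.* We let successive worlds represent successive rows of a tiling, as is usual in first-order temporal logic [7]. Given a domino system, take a binary predicate $H$. Let $\gamma$ say that every element has exactly one tile and has an $H$-successor, that $H$-related elements carry horizontally compatible tiles, and that
$$\neg\Box\mathsf{false},\qquad\forall x\forall y\,\big(H(x,y)\to\Box H(x,y)\big),\qquad\bigwedge_t\forall x\,\Big(X_t(x)\to\Box\bigvee_{t'}X_{t'}(x)\Big),$$
where $t'$ ranges over the tiles allowed above $t$.

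Suppose that $\gamma$ holds throughout an $L$ model, and take an $H$-path $d_1,\dots,d_k$ at some world. The last two sentences give finitely many neighbourhoods concerning this path. By **C** and the first sentence, they have a common world. There, $d_1,\dots,d_k$ is again an $H$-path, and its tiles are allowed above the previous ones. Iterating, we tile a $k\times k$ square, for every $k$.

Conversely, given a tiling, take $W=\mathbb Z\times\{0,1\}$. The world $(r,e)$ has domain $\mathbb Z\times\{e\}$, interprets $H$ as the successor relation, and carries row $r$ of the tiling. Its neighbourhoods are the sets of worlds $\alpha\subseteq\mathbb Z\times\{e\}$ that contain $(r+1,e)$, together with $W$ if $\mathbf N\in L$.

This frame satisfies **C** and **P**, hence **D**. It satisfies **N** if $\mathbf N\in L$, and **Q** otherwise. Each truth set that $\gamma$ requires to be a neighbourhood of $(r,e)$ lies within $\mathbb Z\times\{e\}$ and contains $(r+1,e)$. So $\gamma$ holds at every world. ∎
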